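# Tight worst-case generator bounds for invariant zonotopes and constrained zonotopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of generators needed to represent a robust positively invariant set of a stable linear system whose disturbance set contains the origin in its interior. In the worst case over systems with $n\ge2$ states and spectral radius at most $\rho$, the least number is $\Theta(n\log\frac{2}{1-\rho})$ for constrained zonotopes and $\Theta(n/\sqrt{1-\rho})$ for zonotopes. The lower bounds hold for invariant sets of any size, however their invariance is certified. More generally, if a system has $m$ eigenvalues with damping ratio at most $\zeta$ and frequencies within a factor of two, then every such invariant polytope has at least $(2/\zeta)^{cm}$ faces, for an absolute constant $c>0$. Explicit constants are obtained for systems with identical modes.

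## 1 Introduction

Robust Positively Invariant (RPI) sets bound the effect of disturbances in tube-based Model Predictive Control [2]. Since the set becomes part of an optimization problem solved on-line, the size of its representation matters. Zonotopes (G-Rep) and constrained zonotopes (CG-Rep) [4] are attractive for this purpose because a few generators can describe a polytope with exponentially many vertices and facets.

Raghuraman and Koeln [1, Section 7] compute an RPI zonotope with a single Linear Program (LP), which rescales a prescribed list of generators. In their experiments, the iterative method of [3] produces sets about ten times as complex. This raises the question of how much further the complexity can fall, either through better generators or through the constrained zonotopes that [1] uses for other operations.

The classical obstruction concerns one eigenvalue. By the work of Dmitriev and Dynkin [5] and Karpelevich [6], a polygon that is invariant under a mode with damping ratio $\zeta$ needs on the order of $1/\zeta$ edges. Related spectral conditions, and constructions from regular polygons, are standard for polyhedral Lyapunov functions [7, 8]. A numerical search at fixed complexity is developed in [9], and lower bounds for switched systems are given in [10]. For a system with $n$ states, the single-eigenvalue argument gives lower bounds of order $n+1/\zeta$ in G-Rep and $n+\log(1/\zeta)$ in CG-Rep.

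A CG-Rep is an extended formulation of a polytope. Ben-Tal and Nemirovski [11] showed that formulations approximating the Euclidean ball within $\epsilon$ have optimal size $\Theta(n\log(1/\epsilon))$. An invariant set, however, need not resemble a ball. It also need not be a product of planar sets, and even for products the minimal formulation size is not additive [14].

This paper shows that dimension and damping multiply in the lower bounds. Specifically, when the origin is interior to the disturbance set:

i) $m$ eigenvalues with damping ratio at most $\zeta$ and frequencies within a factor of two force order $m\log(2/\zeta)$ generators in CG-Rep and order $m/\zeta$ generators in G-Rep;

ii) these bounds determine the worst case for given dimension and spectral radius, up to absolute constants;

iii) for an explicit system of any fixed even dimension, the upper and lower bounds in CG-Rep differ by a factor below $3.2$ once the spectral radius is close enough to one.

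The lower bounds are the contribution. The matching upper bounds combine known constructions.

Section 2 fixes notation. Section 3 gives the upper bounds and compares them with the generators used in [1]. Section 4 treats identical modes, and Section 5 treats general systems by a separate argument. Section 6 derives the worst-case rates, and Section 7 concludes.

## 2 Notation and Preliminaries

Consider the system
$$x^+=Ax+w,\qquad w\in W\subset\mathbb R^n, \tag{1}$$
where $A$ has spectral radius less than one and $W$ is compact with the origin in its interior. A nonempty set $\Omega$ is RPI if $A\Omega\oplus W\subseteq\Omega$. An RPI polytope satisfies $A\Omega\subseteq\Omega$, so it contains the origin and therefore $W$. Since $e^{t(A-I)}$ is a convex combination of powers of $A$, it also satisfies
$$e^{t(A-I)}\Omega\subseteq\Omega\qquad(t\ge0). \tag{2}$$

The *frequency* and *damping ratio* of an eigenvalue $\lambda$ of $A$ are defined as
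$$\omega(\lambda)=|1-\lambda|,\qquad \zeta(\lambda)=\frac{1-\operatorname{Re}\lambda}{|1-\lambda|}.$$
For a continuous-time system sampled with step $h\to0$, the quantities $\omega(\lambda)/h$ and $\zeta(\lambda)$ tend to the usual natural frequency and damping ratio.

A constrained zonotope with $n_g$ generators is a set $\{g_0+G\xi\mid \|\xi\|_\infty\le1,\ A_c\xi=b_c\}$, where $G$ has columns $g_1,\dots,g_{n_g}$. A zonotope has no equality constraints. The number of nonempty faces of a polytope $K$ is denoted $f(K)$. Affine maps do not increase $f$. A face of a section of the cube is specified by declaring each coordinate to be $-1$, $1$, or free. Hence a constrained zonotope $Z$ satisfies
$$f(Z)\le3^{n_g}. \tag{3}$$
Bounding formulation size by counting faces is the approach of Goemans [13].

The Euclidean norm is $|\cdot|$. The singular values of a matrix $M$ are $s_1(M)\ge s_2(M)\ge\cdots$, their sum is $\|M\|_*$, and the Frobenius norm is $\|M\|_F$. The symbols $c,C,c_0,C_0,\dots$ denote positive absolute constants. The following functional Santaló inequality is used twice.

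**Lemma 1** ([15]; Theorem 2 of [16]). Let $\phi,\psi\ge0$ be Borel functions on $\mathbb R^k$ with $\phi(u)\psi(v)\le e^{-u^Tv}$ for all $u,v$. If $\phi$ has barycenter $0$, then $\int\phi\int\psi\le(2\pi)^k$.

Let $X$ be a convex body with centroid $0$, support function $h_X$, and polar $X^\circ$. Taking $\phi=1_X$ and $\psi=e^{-h_X}$ gives
$$k!\operatorname{vol}(X)\operatorname{vol}(X^\circ)\le(2\pi)^k. \tag{4}$$

## 3 Invariant Sets with Few Generators

This section combines the classical product of regular polygons with the reflection construction of [11, 12]. For $0<\zeta\le1$, let $R_\zeta$ be the convex hull of the disc $|\lambda|\le\sqrt{1-\zeta^2}$ and the point $1$, with that point removed. Besides the disc, $R_\zeta$ contains every $\lambda\ne1$ with $\omega(\lambda)\le\zeta\le\zeta(\lambda)$.

**Theorem 1.** If all eigenvalues of $A$ lie in $R_\zeta$, then (1) has an RPI zonotope with at most $\frac n2\lceil\frac{\pi}{2\zeta}\rceil$ generators and an RPI constrained zonotope with at most $n\lceil\log_2\frac\pi\zeta\rceil$ generators.

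**Proof.** Let $q\ge\pi/(2\zeta)$ be an integer, and let $X_q\subset\mathbb C$ be the convex hull of the $2q$-th roots of unity. Its inradius $\cos\frac\pi{2q}$ exceeds $\sqrt{1-\zeta^2}$, so each eigenvalue $\lambda$ is interior to $X_q$. Thus
$$\lambda=\sum_{j=0}^{q-1}a_je^{i\pi j/q},\qquad a_j\in\mathbb R,\quad \sum_j|a_j|<1, \tag{5}$$
and multiplication by $\lambda$ maps $X_q$ into its interior.

Put $A$ in real Jordan form with sufficiently small coupling terms. Form the product of one copy of $X_q$ for each complex pair and one interval $[-1,1]$ for each real eigenvalue. Then $A$ maps this product into its interior, so a large multiple of the product is RPI. Since $X_q$ is a zonotope with $q\ge2$ generators, the first claim follows.

For the second claim, take $2q=2^p$ with $p=\lceil\log_2(\pi/\zeta)\rceil$. If $a$ is a unit vector and $a^Tx\le0$ on a polytope $X$, then the convex hull of $X$ and its reflection in $a^\perp$ is
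$$\{x+ta\mid x\in X,\ 0\le t\le-2a^Tx\}.$$
Starting from one vertex, $p$ reflections produce $X_q$. Hence $X_q$ is an affine image of a polytope defined by $2p$ inequalities. Rescaling the bounded slack variables into $[-1,1]$ gives a CG-Rep with $2p$ generators. ∎

**Remark 1.** When $W$ is a zonotope, the LP of [1, Section 7.2] certifies the zonotope in Theorem 1. Each rotation in (5) permutes the generators up to sign, so $AG=G\Gamma$ with all absolute row sums of $\Gamma$ below one. Scaling $G$ up makes the disturbance terms of that LP arbitrarily small.

**Example 1.** The methods of [1, 3] rescale the generators $[G_w\ AG_w\ \cdots\ A^sG_w]$, where $G_w$ generates $W$. This choice can be far from minimal. Let $G_w=I$, and let $A$ be multiplication by $\lambda=1-\sigma+50i\sigma$ on $\mathbb C^{n/2}$, with $0<\sigma\le10^{-4}$. Theorem 1 with $\zeta=1/51$ gives at most $41n$ generators in G-Rep and $8n$ in CG-Rep.

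Suppose that a rescaling of the generators above gives an RPI set. Center this set and project it onto one complex coordinate. Let $h$ be the support function of the resulting polygon, as a function of angle. Symmetry and (2) give $\max h/\min h\le e^{\pi/50}<1.07$.

If $s\arg\lambda\le\pi/4$, then some vertex has a normal cone of angle at least $\pi/4$. This forces $\max h/\min h\ge1/\cos(\pi/8)>1.08$, a contradiction. Since $\arg\lambda\le51\sigma$ and $1-|\lambda|\ge0.87\sigma$, these methods need more than $n/(100(1-|\lambda|))$ generators to produce any RPI set.

## 4 Lower Bounds for Identical Modes

This section counts the faces of middle dimension when $A$ is a complex scalar. The Cauchy–Fantappiè formula assigns these faces a total mass of at least one, and invariance limits the mass of each face. Sums over such faces also occur in Kazarnovskii's pseudovolume [18].

**Theorem 2.** Let $n=2k$, and let $A$ be multiplication by $\lambda$ on $\mathbb C^k$, with $\operatorname{Im}\lambda>0$. Put $\eta=(1-\operatorname{Re}\lambda)/\operatorname{Im}\lambda$. The number of $k$-dimensional faces of any RPI polytope $\Omega$ is at least
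$$(16\eta)^{-k/2}\ \text{ if }\eta\le\tfrac1{100},\qquad\text{and at least}\qquad \tfrac12(4\eta)^{-k}\ \text{ if }\eta\le\tfrac1{100k^2}.$$

**Proof.** Write $x\cdot y=\sum_j x_jy_j$. For each proper nonempty face $F$, let $F^\diamond$ be the set of $y$ such that $\operatorname{Re}(x\cdot y)\le1$ on $\Omega$, with equality on $F$. Then $\dim F+\dim F^\diamond=2k-1$. On $\mathcal N=\bigcup_F F\times F^\diamond$, write $x\cdot y=1+i\tau$ and put $D(x,y)=\eta+\tau$.

By (2), $\operatorname{Re}[e^{(-\eta+i)t}(1+i\tau)]\le1$ for all $t\ge0$. Differentiating at $t=0$ gives $D\ge0$. Choosing $t\in[0,2\pi)$ to make the bracket real and positive gives $|1+i\tau|\le e^{2\pi\eta}$. For $\eta\le1/100$, it follows that
$$\tau^2\le14\eta,\qquad 0\le D\le4\sqrt\eta. \tag{6}$$

*Total mass.* Let $\chi(y)=\sum_j(-1)^{j-1}y_j\bigwedge_{l\ne j}dy_l$, and consider the Cauchy–Fantappiè form
$$\vartheta=\frac{(k-1)!}{(2\pi i)^k}\,\frac{\chi(y)\wedge dx_1\wedge\dots\wedge dx_k}{(x\cdot y)^k}.$$
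It is closed on $\{x\cdot y\ne0\}$ and is unchanged when $y$ is multiplied by a nonvanishing function. Its pullback under $z\mapsto(z,\bar z)$ is, up to sign, the Bochner–Martinelli kernel. That kernel has integral one over the boundary of a bounded $C^1$ domain containing $0$ [17, Ch. IV].

Each point $z$ at distance one from $\Omega$ is uniquely $x+u$, with $u$ a unit outer normal at $x\in\Omega$. Up to rescaling of the second component, the Lipschitz map $z\mapsto(x,\bar u)$ parametrizes and orients $\mathcal N$. Along the homotopy $(x+tu,\overline{u+tx})$, $0\le t\le1$, the pairing has positive real part. Stokes' theorem therefore gives $\int_{\mathcal N}\vartheta=\pm1$.

Since $\vartheta$ has degree $k$ in $x$, only faces with $\dim F=k$ contribute. Fix such a face, with centroid $x_F$. Let the columns of $U,Y\in\mathbb C^{k\times k}$ be real bases of the direction space of $F$ and of the span of $F^\diamond$. Choose them so that $(U,\bar Y)$ is a positively oriented real basis of $\mathbb C^k$. Then $U^TY=iB$ with $B$ real. In the real coordinates $x=x_F+Us$, $y=Yv$,
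$$\vartheta=\frac{(k-1)!}{(2\pi)^k}\,\det B\;\frac{\chi(v)\wedge ds_1\wedge\dots\wedge ds_k}{(1+i\tau)^k}.$$

The real spans of $U$ and $\bar Y$ are orthogonal, and $-B$ is the matrix of real inner products between the columns of $iU$ and $\bar Y$. So $\det(-B)$ has the sign of the real determinant of $(U,iU)$. This sign, when nonzero, depends only on $k$. All faces therefore contribute with the same sign, and
$$\int_{\mathcal N}(1+i\tau)^{-k}\,d\mu=\pm1 \tag{7}$$
for a nonnegative measure $\mu$. This measure is uniform in $x$ on each $F$, and for $E\subseteq F^\diamond$,
$$\mu(F\times E)=k!\,(2\pi)^{-k}|\det B|\operatorname{vol}(F')\operatorname{vol}(E'),$$
where $F'=\{s\mid x_F+Us\in F\}$ and $E'=\{v\mid Yv\in[0,1]E\}$. By (7), $\mu(\mathcal N)\ge1$.

*Mass of one face.* Let $E=\{y\in F^\diamond\mid D(x_F,y)\le\delta\}$. The inequality $0\le D(x,y)=D(x_F,y)+s^TBv$ shows that $-BE'\subseteq\delta(F')^\circ$. By (4),
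$$\mu(F\times E)\le\delta^k. \tag{8}$$
For $\delta=4\sqrt\eta$, (6) gives $E=F^\diamond$, which proves the first bound.

Now let $\eta\le1/(100k^2)$, so that $k|\tau|\le3/8$. Put
$$\psi(\tau)=-\operatorname{Im}(1+i\tau)^{-k}=|1+i\tau|^{-k}\sin(k\arctan\tau).$$
Then $\psi(\tau)\ge k\tau/2$ for $\tau\ge0$, and $\psi(\tau)\ge k\tau$ for $-\eta\le\tau<0$. In both cases $\psi(\tau)\ge k(\tau-\eta)/2$. Since $\int\psi\,d\mu=0$ by (7), the $\mu$-average of $D$ is at most $2\eta$.

As $D$ is affine in $x$, the function $D(x_F,y)$ has the same average. By Markov's inequality, $D(x_F,y)\le4\eta$ on a set of mass at least $1/2$. Applying (8) with $\delta=4\eta$ proves the second bound. ∎

**Example 2.** Let $0<\rho<1$, $\zeta=\sqrt{1-\rho^2}$, and $\lambda=\rho^2+i\rho\zeta$. Then $|\lambda|=\rho$, $\omega(\lambda)=\zeta(\lambda)=\zeta$, and $\eta=\zeta/\rho$. If $\eta\le1/(25n^2)$, then Theorems 1 and 2 and (3) show that the least number of generators in CG-Rep satisfies
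$$\frac n2\log_3\frac{\rho}{4\zeta}-1\ \le\ n_g\ \le\ n\Big\lceil\log_2\frac\pi\zeta\Big\rceil.$$
For fixed $n$, the ratio of the two bounds tends to $2\log_23<3.2$ as $\rho\to1$. The product of polygons has at most $(C/\zeta)^k$ faces, so the exponent $k$ in Theorem 2 is optimal.

## 5 Lower Bounds for General Systems

This section allows distinct eigenvalues and arbitrary Jordan structure, under the following assumption.

**Assumption 1.** For some $\omega>0$ and $0<\zeta\le1$, exactly $m\ge1$ eigenvalues of $A$, counted with algebraic multiplicity, satisfy $\zeta(\lambda)\le\zeta$ and $\omega\le\omega(\lambda)\le2\omega$.

Let $\Omega$ be an RPI polytope, and let $\Pi$ be the real spectral projector for these eigenvalues. Identify the range of $\Pi$ with $\mathbb R^m$. Put $K=\Pi(\Omega\oplus(-\Omega))$, and let $L$ be the restriction of $(A-I)/\omega$ to this range. Then $K$ is a full-dimensional symmetric polytope with $f(K)\le f(\Omega)^2$, and $e^{tL}K\subseteq K$ for $t\ge0$. The eigenvalues of $L$ have moduli in $[1,2]$ and real parts in $[-2\zeta,0)$. Whenever $y$ is an outer normal of $K$ at $x$, invariance gives
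$$D(x,y):=-y^TLx\ge0. \tag{9}$$

The proof selects a random face by projecting a Gaussian vector onto $K$. In suitable coordinates, $D$ is small on average, while $L$ moves many directions of the face out of that face. These two properties can hold together only if there are many faces.

### 5.1 Choice of Coordinates

Let $\mathbb B\subset\mathbb R^m$ be the centered ball of radius $\sqrt m$, so that $\operatorname{vol}\mathbb B\le5^m$. Let $N(X,Y)$ be the least number of translates of $Y$ that cover $X$. For an invertible matrix $M$, put $\ell(M)=\sum_j|\ln s_j(M)|$.

**Lemma 2.** There are linear coordinates in which
$$N(K,\mathbb B),\ N(\mathbb B,K)\le e^{C_0m},\qquad \|L+L^T\|_*\le C_0\zeta m,\qquad \ell(L)\le C_0m.$$

**Proof.** Milman's theorem [19, Ch. 7] states that every symmetric convex body has a linear image for which both covering numbers are at most $e^{Cm}$. Start in such coordinates.

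If $M$ is invertible and $MK\subseteq K$, then $N(M\mathbb B,\mathbb B)\le e^{2Cm}$. Project onto the axes of $M\mathbb B$ with $s_j(M)>1$ and compare volumes. This gives $\sum_j\ln^+s_j(M)\le2Cm$, and hence
$$\ell(M)\le4Cm-\ln|\det M|. \tag{10}$$
In particular, $\ell(e^{tL})\le C_1m$ for $0\le t\le1/\zeta$.

On positive definite matrices, $d(X,Y)=\ell(X^{-1/2}YX^{-1/2})$ is a metric that is invariant under congruence. The geometric mean $X\#Y$ is symmetric in $X,Y$ and commutes with congruence [20, Chs. 4 and 6]. Moreover,
$$d(X\#Y,X\#Y')\le\tfrac12d(Y,Y'). \tag{11}$$
Indeed, after reduction to $X=I$, this is Weyl's majorization between the eigenvalues and singular values of $Y^{-1/2}Y'^{1/2}$. By (11) and the triangle inequality, metric balls are closed under $\#$.

Let $\varphi_t(X)=e^{tL^T}Xe^{tL}$ and $t_j=2^{-j}/\zeta$. Define $X_0=I$ and $X_{j+1}=X_j\#\varphi_{t_{j+1}}(X_j)$. By induction,
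$$d(I,\varphi_t(X_j))\le2C_1m\quad(0\le t\le t_j),\qquad d(X_j,\varphi_{t_j}(X_j))\le2C_1\zeta m\,t_j.$$
The first bound uses the closure of balls. The second uses (11), because $X_{j+1}$ and $\varphi_{t_{j+1}}(X_{j+1})$ are the means of $\varphi_{t_{j+1}}(X_j)$ with $X_j$ and with $\varphi_{t_j}(X_j)$, respectively.

Let $X$ be a limit point of the $X_j$. Dividing the second bound by $t_j$ and passing to the limit gives $\|\tilde L+\tilde L^T\|_*\le2C_1\zeta m$ for $\tilde L=X^{1/2}LX^{-1/2}$. Change coordinates by $X^{1/2}$. Since $\ell(X^{\pm1/2})\le C_1m$, the volume estimate $N(M\mathbb B,\mathbb B)\le3^me^{\ell(M)}$ shows that the covering bounds persist with a larger constant.

Finally, $(I-L)^{-1}=\int_0^\infty e^{-t}e^{tL}dt$ maps $K$ into $K$, and $|\det(I-L)|\le3^m$. Applying (10) in the new coordinates gives $\ell(I-L)\le C_2m$. The bound on $\ell(L)$ follows from $s_j(L)\le1+s_j(I-L)$ and $|\det L|\ge1$. ∎

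### 5.2 Projection of a Gaussian Vector

Let $z$ be a standard Gaussian vector in $\mathbb R^m$, with law $\gamma$. Let $x$ be its nearest point in $K$, and put $y=z-x$. Then $|y|\le|z|$.

Up to null sets, $\mathbb R^m$ is partitioned into the cells $F\oplus N_F$, where $F$ is a nonempty face and $N_F$ is its normal cone. On this cell, the Jacobian of $z\mapsto x$ is the orthogonal projector $P$ onto the direction space of $F$. Put
$$Q=I-P,\qquad B=QLP.$$
Gaussian integration by parts gives $\mathbb E[xz^T]=\mathbb EP$.

**Lemma 3.** In the coordinates of Lemma 2, replacing $K$ by $sK$ for a suitable $s\in(0,1]$ gives $\mathbb E[x^Ty]\ge c_0m$.

**Proof.** Define $x,y,P$ with respect to $sK$, and let
$$\Psi(s)=\mathbb E\max_{u\in sK}\big(z^Tu-\tfrac12|u|^2\big).$$
The unique maximizer is $x$, so $s\Psi'(s)=\mathbb E[x^Ty]$.

By symmetry and the Brunn–Minkowski inequality, no translate of $K$ meets $\mathbb B$ in a larger volume than $K$ does. Thus $\operatorname{vol}(K\cap\mathbb B)\ge e^{-C_0m}\operatorname{vol}\mathbb B$. Urysohn's inequality gives $\mathbb E\max_{u\in K\cap\mathbb B}z^Tu\ge am$, with $a=e^{-C_0}/2$. Multiplying this maximizer by $a$ shows that $\Psi(1)\ge2\epsilon m$, where $\epsilon=a^2/4$.

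Suppose that $s\le1$ and $\Psi(s)\ge\epsilon m$. Then $\mathbb E\operatorname{tr}P=\mathbb E[z^Tx]\ge\epsilon m$. Put $R=2/\sqrt\epsilon$. The set of $z\in R\mathbb B$ with $\operatorname{tr}P\ge\epsilon m/2$ has probability at least $\epsilon/4$, and hence volume at least $\epsilon/4$.

The map $z\mapsto x/s+y$ sends this set into $K\oplus R\mathbb B$, with Jacobian determinant $s^{-\operatorname{tr}P}$. It is injective because $x/s$ is the point of $K$ nearest to the image. Therefore
$$\tfrac\epsilon4\,s^{-\epsilon m/2}\le\operatorname{vol}(K\oplus R\mathbb B)\le\big(5e^{C_0}(1+R)\big)^m.$$
This bounds $s$ below by an absolute constant. So $\Psi(s_0)<\epsilon m$ for an absolute $s_0\in(0,1)$, and some $s\in[s_0,1]$ satisfies $s\Psi'(s)\ge\epsilon m/\ln(1/s_0)$. ∎

This scaling is fixed from now on. It preserves the bounds on $L$ and on $N(K,\mathbb B)$, which are the only parts of Lemma 2 used below. Define
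$$\nu(M)=\sum_j\min\{1,s_j(M)\}=\min_{M=M_1+M_2}\big(\operatorname{rank}M_1+\|M_2\|_*\big).$$
The second expression shows that $\nu$ is subadditive and does not increase under multiplication by contractions.

**Lemma 4.** There is an absolute $\zeta_0>0$ such that, for $\zeta\le\zeta_0$,
$$\mathbb ED(x,y)\le C_0\zeta m,\qquad \mathbb E\nu(B)\ge c_1m.$$

**Proof.** The matrix $\Lambda=\mathbb E[xy^T]=\mathbb EP-\mathbb E[xx^T]$ is symmetric. Symmetry of $K$ gives $\mathbb Ex=0$, so the Gaussian Poincaré inequality gives $\mathbb E[xx^T]\preceq\mathbb EP$. Hence $0\preceq\Lambda\preceq I$, and $\operatorname{tr}\Lambda\ge c_0m$ by Lemma 3. With $S=(L-L^T)/2$,
$$\mathbb ED=-\operatorname{tr}((L-S)\Lambda)\le\|L-S\|_*\le C_0\zeta m.$$

For a Lipschitz vector field $u$, put $\partial^*u=z^Tu-\operatorname{div}u$. The Gaussian divergence identity [22, Section 1.3] states that
$$\mathbb E[\partial^*u\,\partial^*v]=\mathbb E[u^Tv]+\mathbb E\operatorname{tr}(\nabla u\nabla v).$$
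Take $u=Tx$ and $v=Ty$, where $T$ is skew-symmetric. Then $\partial^*u+\partial^*v=\partial^*(Tz)=0$, so the left side is nonpositive. Since $\operatorname{tr}(TPTQ)=-\|QTP\|_F^2$,
$$\mathbb E\|QTP\|_F^2\ge\operatorname{tr}(T^TT\Lambda). \tag{12}$$

Let $\beta=e^{4C_0/c_0}$. By Lemma 2, at most $c_0m/4$ singular values of $L$ lie outside $[1/\beta,\beta]$. Mirsky's inequality [21] gives $\sum_j|s_j(L)-s_j(S)|\le\|L-S\|_*$. So, for small $\zeta_0$, at most $c_0m/2$ singular values of $S$ lie outside $[1/(2\beta),2\beta]$.

Choose $T=(R_--R_+)/2$, where $R_\pm=(I\pm S)^{-1}$ are contractions. This matrix is skew-symmetric, with singular values $s_j(S)/(1+s_j(S)^2)\le1/2$. All but at most $c_0m/2$ of them are at least $1/(4\beta)$. The right side of (12) is therefore at least $c_0m/(32\beta^2)$.

Writing $[P,T]=PT-TP$, direct calculation gives
$$QTP=-Q[P,T],\qquad 2[P,T]=R_-[P,S]R_-+R_+[P,S]R_+,\qquad [P,S]=PSQ-QSP.$$
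Consequently,
$$\|QTP\|_F^2\le\nu(QTP)\le4\nu(QSP)\le4\nu(B)+4C_0\zeta m.$$
Taking expectations and decreasing $\zeta_0$ completes the proof. ∎

### 5.3 Constrained Zonotopes

The following lemma plays the role of (8).

**Lemma 5.** Let $p_F$ be the probability of the cell of $F$. Let $B_F$ be the value of $B$ on this cell, and let $D_F$ be the conditional mean of $D(x,y)$ there. For every $t>0$,
$$p_F\prod_j\big(1+ts_j(B_F)\big)\le e^{tD_F}.$$

**Proof.** The vector $a=Qx$ is constant on $F$. Define the subsets of $\mathbb R^m$
$$U=\{u\mid Pu+a\in F\},\qquad V=\{v\mid Qv-a\in N_F\}.$$
Since $Pz$ and $Qz$ are independent, $p_F=\gamma(U)\gamma(V)$, and $x,y$ are conditionally independent on the cell. Let $u_0$ be the Gaussian barycenter of $U$, and let $x_0=Pu_0+a$. Put
$$\phi(u)=1_U(u_0+u)\,e^{-|u_0+u|^2/2},\qquad \psi(v)=1_V(v)\,e^{-|v|^2/2-tD(x_0,Qv-a)}.$$
Then $\phi$ has barycenter $0$. Where $\phi(u)\psi(v)>0$, applying (9) at $x_0+Pu$ gives $D(x_0,Qv-a)\ge(v-a)^TB_Fu$.

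Write $B_F=O(B_F^TB_F)^{1/2}$ with $O$ orthogonal. Since $|u|^2+|v|^2\ge2v^TOu$,
$$\phi(u)\psi(v)\le\exp\!\big(-u^T[(O+tB_F)^Tv+u_0-tB_F^Ta]\big).$$
Use the bracket as a new variable in place of $v$. Lemma 1 then yields
$$\int\phi\int\psi\le(2\pi)^m\Big/\prod_j\big(1+ts_j(B_F)\big).$$
Here $\int\phi=(2\pi)^{m/2}\gamma(U)$. Bilinearity of $D$ and Jensen's inequality give $\int\psi\ge(2\pi)^{m/2}\gamma(V)e^{-tD_F}$. ∎

**Theorem 3.** Under Assumption 1, every RPI polytope of (1) has at least $(2/\zeta)^{cm}$ faces. Hence every RPI constrained zonotope has $n_g\ge cm\log_3(2/\zeta)$.

**Proof.** Let $\zeta\le\zeta_0$ and $t=1/\zeta$. For $s\ge0$, concavity gives $\ln(1+ts)\ge\min\{1,s\}\ln(1+t)$. By Lemmas 4 and 5,
$$\ln f(K)\ge\sum_Fp_F\ln\frac1{p_F}\ge\ln(1+t)\,\mathbb E\nu(B)-t\,\mathbb ED\ge c_1m\ln\frac1\zeta-C_0m.$$
Since $f(K)\le f(\Omega)^2$, this proves the face bound when $\zeta$ is below an absolute constant. For larger $\zeta$, the bound follows from $f(K)\ge2^m$ after decreasing $c$. The generator bound follows from (3). ∎

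### 5.4 Zonotopes

A zonotope has many parallel faces. Counting their direction spaces gives a stronger bound.

**Theorem 4.** Under Assumption 1, every RPI zonotope of (1) has $n_g\ge cm/\zeta$.

**Proof.** The set $K$ is now a zonotope, with generators $g_1,\dots,g_{n_g}$. Since $n_g\ge m$, it suffices to treat $\zeta\le\zeta_0$. Put
$$b=c_1/4,\qquad \delta=C_0\zeta m/b,\qquad r=\lceil bm/2\rceil.$$
By Lemma 4, $\nu(B)\ge2bm$ with probability at least $2b$. In that case, at least $\lceil bm\rceil\ge2r-1$ singular values of $B$ are at least $b$. Markov's inequality for $D$ then gives
$$\Pr\big[s_{2r-1}(B)\ge b,\ D(x,y)\le\delta\big]\ge b. \tag{13}$$

For an index set $I$ of linearly independent generators, let $V_I$ be their span. Let $v(I)$ be the volume of the parallelotope they span, with $v(\emptyset)=1$. Let $B_I$ be the value of $B$ on faces with direction space $V_I$.

Each face is tiled by translates of the sets $\sum_{i\in I}[-g_i,g_i]$, one for each basis $I$ of its direction space [23]. For fixed $I$, the normal cones of the faces with direction space $V_I$ partition $V_I^\perp$ up to null sets. Every central section of $\mathbb B$ has volume at least one, so this decomposition gives
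$$\sum_Iv(I)\le\operatorname{vol}(K\oplus\mathbb B)\le e^{C_3m}. \tag{14}$$

On a tile, write $x$ as its center plus $\sum_{i\in I}\xi_ig_i$. Since (9) holds on the whole tile,
$$D(x,y)\ge\sum_{i\in I}(1-|\xi_i|)\,|y^TB_Ig_i|.$$
Let $\pi_I$ be the probability that this sum is at most $\delta$, when $\xi$ is uniform on $[-1,1]^I$ and $y$ is an independent standard Gaussian vector in $V_I^\perp$. Use $dz=v(I)\,d\xi\,dy$, $|z|\ge|y|$, and $2<\sqrt{2\pi}$ in (13) to obtain
$$b\le\sum_{I:\ s_{2r-1}(B_I)\ge b}v(I)\,\pi_I. \tag{15}$$

Let $J=\{i\in I\mid|\xi_i|>1-\epsilon\}$. The probability that $|J|\ge r$ is at most $2^m\epsilon^r$. By (14), a small absolute $\epsilon$ makes the total contribution of this case to (15) at most $b/2$.

Now fix $I$ and $\xi$ with $|J|<r$. The span of the first $2r-1$ right singular vectors of $B_I$ lies in $V_I$. It contains an $r$-dimensional subspace $E$ orthogonal to every $g_i$ with $i\in J$. The orthogonal projector $P_E$ onto $E$ satisfies $B_I^TB_I\succeq b^2P_E$.

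Write $v(I)$ as an absolute determinant in an orthonormal basis of $V_I$ that begins with a basis of $E$. Laplace expansion along the first $r$ rows gives
$$v(I)\le b^{-r}\sum_{I'\subseteq I\setminus J,\ |I'|=r}w(I')\,v(I\setminus I'), \tag{16}$$
where $w(I')$ is the $r$-dimensional volume spanned by the vectors $B_Ig_i$, $i\in I'$.

For each such $I'$, the event defining $\pi_I$ implies $\sum_{i\in I'}|y^TB_Ig_i|\le\delta/\epsilon$. If $w(I')>0$, these $r$ Gaussian variables have joint density at most $(2\pi)^{-r/2}/w(I')$. The $\ell_1$-ball in question has volume $(2\delta/\epsilon)^r/r!$. Thus $w(I')$ times the conditional probability of the event is at most $(\delta/\epsilon)^r/r!$.

Multiply (16) by this conditional probability, average over $\xi$, and sum over $I$. By (14) and (15),
$$\frac b2\le e^{C_3m}\binom{n_g}{r}\frac1{r!}\Big(\frac{\delta}{\epsilon b}\Big)^r\le e^{C_3m}\Big(\frac{e^2n_g\delta}{\epsilon br^2}\Big)^r.$$
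Since $r\ge bm/2$, taking $r$-th roots gives $n_g\delta\ge c_2m^2$. Substituting the value of $\delta$ completes the proof. ∎

## 6 Application to Worst-Case Complexity

This section combines the preceding bounds. For each system (1), consider the least number of generators of an RPI constrained zonotope. Let $N_{CG}(n,\rho)$ be the maximum of this number over systems with $n$ states and spectral radius at most $\rho$. Define $N_G(n,\rho)$ in the same way for zonotopes.

**Theorem 5.** For all $n\ge2$ and $0<\rho<1$, with absolute implied constants,
$$N_{CG}(n,\rho)=\Theta\Big(n\log\frac2{1-\rho}\Big),\qquad N_G(n,\rho)=\Theta\Big(\frac n{\sqrt{1-\rho}}\Big).$$

**Proof.** Put $\zeta=\sqrt{1-\rho^2}$. Theorem 1 gives the upper bounds. For the lower bounds, take $\lfloor n/2\rfloor$ copies of the mode in Example 2, and add a zero eigenvalue if $n$ is odd. Assumption 1 holds with $m=2\lfloor n/2\rfloor$, so Theorems 3 and 4 apply. ∎

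The bounds are also tight for familiar systems with distinct eigenvalues.

**Example 3.** Consider a modal model of a string or beam with $k=n/2$ modes. Its natural frequencies are $j$ or $j^2$, respectively, for $j=1,\dots,k$, and all modes have damping ratio $\zeta\in(0,1/2]$.

For a sufficiently small sampling step, all eigenvalues lie in $R_{\zeta/2}$. The modes with $j\ge3k/4$ then have discrete damping ratio at most $2\zeta$ and frequencies within a factor of two. So Assumption 1 holds with $2\zeta$ in place of $\zeta$ and $m\ge n/4$. By Theorems 1, 3, and 4, the least number of generators is $\Theta(n\log(2/\zeta))$ in CG-Rep and $\Theta(n/\zeta)$ in G-Rep.

## 7 Conclusions and Future Work

Generators obtained by propagating the disturbance set can number at least order $n/(1-\rho)$ before any RPI set is found. Modal generators reduce the worst case to order $n/\sqrt{1-\rho}$, and equality constraints reduce it to order $n\log\frac2{1-\rho}$. Neither of the last two rates can be improved within its representation.

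Three questions remain open. The constants in Theorems 3 and 4 were not computed, and the proofs make them very small. These theorems also count one band of frequencies at a time, and they do not show whether widely separated bands contribute additively. Finally, the sets in Theorem 1 may be much larger than the minimal RPI set, so the cost of requiring both invariance and accuracy in CG-Rep is not determined here.
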